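\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\qd}{\hfill$\blacksquare$}

\title{On the Limits of Bias-Correction in Distributed Stochastic Optimization: A Conservation Law and an Order-Optimal Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact diffusion, EXTRA and gradient tracking remove data heterogeneity from the steady-state error of distributed stochastic gradient descent (SGD). They leave a noise term that grows as the network becomes sparser. This work determines how small that term can be made and what bias-correction costs.

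We first prove a conservation law. On a long cycle, a linear strategy that exchanges one message per iteration reduces the noise of an isolated agent by a factor whose average over temporal modes is at most three. The law allows unlimited memory, time-varying coefficients and any temporal correlation of the noise. It implies that every such implementation of SGD with step-size $\mu$ has an error floor of order at least $\mu^2\log^2(1/\mu)$. We then attain this floor by changing only the correction step of exact diffusion. The new strategy uses no global information about the network. For heterogeneous, smooth and strongly convex costs, its steady-state bound is free of the spectral gap on all regular and all bounded-degree graphs. In contrast, every fixed recursion, including the three above, has a floor of order at least $\mu^{3/2}$, and suffers an error as large as the bias of diffusion at some frequency.
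\end{abstract}

\section{Introduction}
A connected network of $K$ agents seeks
\begin{equation}\label{prob}
w^\star=\arg\min_{w\in\RR^M}\ \frac1K\sum_{k=1}^K J_k(w),\qquad J_k(w)=\bE\,Q(w;x_k),
\end{equation}
where each $J_k$ is $\nu$-strongly convex and has a $\delta$-Lipschitz gradient. At iteration $i$, agent $k$ observes one sample $x_{k,i}$ and exchanges information with its neighbors through a combination matrix $A=[a_{\ell k}]$. The step-size $\mu$ is constant, so that the network keeps adapting. We measure performance by the mean-square deviation
\begin{equation}\label{msd}
\MSD_T=\frac1{TK}\sum_{i=T}^{2T-1}\sum_{k=1}^K\bE\|w_{k,i}-w^\star\|^2,\qquad \MSD=\limsup_{T\to\infty}\MSD_T .
\end{equation}
Here the errors are averaged over time and the iterates are not. Thus $\MSD$ equals the limit of the mean-square error whenever that limit exists.

Yuan, Alghunaim, Ying and Sayed \cite{source} asked whether, when and why bias-correction helps in this setting. For sufficiently small $\mu$, they bounded the steady-state error of exact diffusion \cite{ed,nids,d2} by
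\begin{equation}\label{old}
O\left(\frac{\mu\sigma^2}{K\nu}+\frac{\delta^2}{\nu^2}\cdot\frac{\mu^2\sigma^2}{1-\lambda}\right),
\end{equation}
where $\sigma^2$ is the gradient noise power and $1-\lambda$ is the spectral gap of $A$. Their bound for diffusion \cite{sayed} has a further term of order $\mu^2b^2/(1-\lambda)^2$, where $b^2=\frac1K\sum_k\|\nabla J_k(w^\star)\|^2$. They concluded that bias-correction matters most on sparse graphs such as cycles, where $1-\lambda$ is of order $1/K^2$.

On these same graphs, the second term of \eqref{old} is large. A comparison of two algorithms cannot tell whether this term is imposed by the network or by the algorithms. Nor can it tell whether something must be given up when the bias is removed. We answer both questions for the class of linear strategies in which all agents run the same program.

\subsection{Main Results}
\emph{A conservation law.} Consider a quadratic problem on a cycle, and a linear strategy that performs $m<K/2$ combination steps in $T$ iterations. Let $R$ be the $T\times T$ covariance matrix of the iterates of one agent. Let $R_0$ be the same matrix for an agent that runs the strategy in isolation. The eigenvalues of $R^\dagger R_0$ are the factors by which cooperation reduces the noise in the various temporal modes. Theorem~\ref{thm-law} shows that
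\begin{equation}\label{law-intro}
\Tr(R^\dagger R_0)\le T+2m ,
\end{equation}
and that equality is attained. For a time-invariant strategy with one message per iteration, the cooperation gain $G(\omega)$ at frequency $\omega$ therefore obeys
\begin{equation}\label{waterbed-intro}
\frac1{2\pi}\int_{-\pi}^{\pi}G(\omega)\,d\omega\le 3 .
\end{equation}
The integral is at least $2$ for both diffusion and exact diffusion. Exact diffusion concentrates its gain near $\omega=0$. At $\omega=\sqrt{\mu\nu}$ its gain is bounded, while that of diffusion is of order $(\mu\nu)^{-1/4}$.

\emph{The optimal error.} Suppose a one-message strategy reduces to SGD for an isolated agent. Corollary~\ref{cor-floor} deduces from \eqref{law-intro} that, on a cycle of any size,
\begin{equation}\label{lower-intro}
\MSD=\Omega\left(\frac{\mu\sigma^2}{K\nu}+\mu^2\sigma^2\log^2\frac1{\mu\nu}\right).
\end{equation}
We introduce such a strategy, \emph{multiscale exact diffusion}, which spreads the budget \eqref{waterbed-intro} over all octaves between $\mu\nu$ and $1$. By Theorem~\ref{thm-upper} and Lemma~\ref{lem-graph}, for general heterogeneous costs and every $\mu\le1/\delta$ it satisfies
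\begin{equation}\label{upper-intro}
\MSD=O\left(\frac{\mu\sigma^2}{K\nu}+\frac{\delta^2}{\nu^2}\,\mu^2\sigma^2\min\Big\{\frac1{1-\lambda},\ \sqrt\chi\,\log^2\frac2{\mu\nu}\Big\}\right).
\end{equation}
With Metropolis weights, $\chi$ is at most the ratio of the largest to the smallest neighborhood size. It is thus bounded on lines, cycles, grids, bounded-degree trees and all regular graphs. On cycles, \eqref{lower-intro} and \eqref{upper-intro} match for every $K$ and every small $\mu$, logarithms included, up to a factor that depends only on $\delta/\nu$.

\emph{Fixed recursions.} Theorem~\ref{thm-fixed} treats all recursions whose memory and coefficients do not depend on $\mu$ or on the network. These include exact diffusion, EXTRA \cite{extra}, gradient tracking \cite{gt}, and their versions with fixed momentum or a fixed number of gossip rounds. None of them can attain \eqref{upper-intro}. Moreover, the factor $1/(1-\lambda)^2$ returns for each of them when the heterogeneity oscillates at a suitable frequency. Table~\ref{tab} summarizes the results.

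\begin{table}[t]
\centering
\caption{Steady-state error, with $\sigma$, $\nu$ and $\delta$ treated as constants.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Strategy} & \textbf{White noise, long cycle} & \textbf{Time-varying heterogeneity, $\mu\nu\le1-\lambda\ll1$}\\ \hline
Any fixed recursion, bias-corrected or not & $\Omega(\mu^{3/2})$ & $\Omega\big(\mu^2/(1-\lambda)^2\big)$ in the worst case\\ \hline
Multiscale exact diffusion & $O(\mu^2\log^2(1/\mu))$ & $O\big(\mu^2\log^2(1/\mu)/(1-\lambda)\big)$\\ \hline
Any one-message linear strategy that reduces to SGD & $\Omega(\mu^2\log^2(1/\mu))$ & not studied\\ \hline
\end{tabular}
\end{table}

The lower bounds do not cover nonlinear protocols, or programs that depend on the position of an agent. A strategy that changes the response of an isolated agent, for instance by batching or smoothing, obeys \eqref{law-intro} with its own $R_0$ but need not obey \eqref{lower-intro}.

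\subsection{Related work}
The transient time of exact diffusion was shown in \cite{huangpu,yah} to be $\widetilde O(K/(1-\lambda))$. The single-loop method of \cite{dsmt} reduces it to $O(\sqrt{K/(1-\lambda)})$ by means of momentum tuned to $\lambda$. Near-optimal rates are obtained in \cite{yah,sunyuan,kluger} with mini-batches and accelerated gossip, again tuned to $\lambda$. Finer descriptions of individual algorithms are given in \cite{vogels,versini} for diffusion and in \cite{acs} for gradient tracking. The closest of these to \eqref{upper-intro} is \cite{vogels}. It replaces the spectral gap by an effective number of neighbors, but the heterogeneity bias remains, and so does the floor of Theorem~\ref{thm-fixed}. Gap-free acceleration for averaging one static vector is due to \cite{berthier}. Oracle lower bounds such as \cite{scaman} rest on the speed at which information travels. Inequality \eqref{law-intro} rests on the number of messages that cross an edge.

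Distributed algorithms are described by transfer functions in \cite{canonical}. Limits of local feedback on lattices and strings are studied in \cite{bamieh,tegling,pates}, and \eqref{waterbed-intro} is in the spirit of Bode's integral \cite{bode}. Theorem~\ref{thm-fixed} is related to the fact that stationary oblivious methods do not accelerate \cite{arjevani}.

Three ideas are borrowed from other areas. Logarithmically spaced relaxation times are the classical model of frequency-independent damping in seismology \cite{liu}. Lemma~\ref{lem-graph} adapts the spectral embedding argument of \cite{lyons}. Nuclear-norm bounds for prefix sums, and an analogous $\mu^2\log^2(1/\mu)$ rate, appear in differential privacy \cite{henzinger,choquette}. To our knowledge, the law \eqref{law-intro}, the strategy and the matching bounds \eqref{lower-intro}--\eqref{upper-intro} are new.

\noindent\textbf{Notation.} We write $\epsilon=\mu\nu$ and $\jmath=\sqrt{-1}$. The letters $c$ and $C$ denote positive absolute constants unless stated otherwise. A symbol without an agent index is a network vector, as in $w_i=\col\{w_{1,i},\dots,w_{K,i}\}$. A $K\times K$ matrix acts on network vectors through its Kronecker product with $I_M$. We write $\one z=\col\{z,\dots,z\}$. For a network vector $x$, its block average is $\bar x$, and $x^\perp=x-\one\bar x$. Also, $\|x\|_\Pi^2=x\tran\Pi x$, and $\dagger$ is the pseudo-inverse. For $F(\zeta)=\sum_{t\ge0}f_t\zeta^t$ we set $\|F\|_2^2=\sum_t|f_t|^2$ and $\|F\|_\infty=\sup_{|\zeta|<1}|F(\zeta)|$.

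\section{Multiscale Exact Diffusion Strategy}
Let $\bar A=(I+A)/2=[\bar a_{\ell k}]$. Agent $k$ keeps memories $y^0_k,\dots,y^N_k\in\RR^M$. They have forgetting factors $\rho_n\in[0,1]$ and positive weights $\alpha_n$ that sum to one. Starting from a common point $w_{k,0}=w^{\rm o}$ and zero memories, the agents repeat
\begin{align}
\psi_{k,i}&=w_{k,i-1}-\mu\nabla Q(w_{k,i-1};x_{k,i}), &&\textbf{(Adapt)}\label{adapt}\\
\phi_{k,i}&=\psi_{k,i}-\textstyle\sum_{n=0}^N\alpha_n\rho_n\,y^n_{k,i-1}, &&\textbf{(Correct)}\label{correct}\\
w_{k,i}&=\textstyle\sum_{\ell}\bar a_{\ell k}\,\phi_{\ell,i}, &&\textbf{(Combine)}\label{combine}\\
y^n_{k,i}&=\rho_n\,y^n_{k,i-1}+\phi_{k,i}-w_{k,i},\quad 0\le n\le N. &&\textbf{(Store)}\label{store}
\end{align}
A single memory with $\rho=0$ gives diffusion with matrix $\bar A$. A single memory with $\rho=1$ satisfies $y_{k,i}=\psi_{k,i}-w_{k,i}$ and gives exact diffusion. The multiscale strategy uses these two extremes together with the dyadic scales between them:
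\begin{equation}\label{params}
N=1+\Big\lceil\log_2\frac1\epsilon\Big\rceil,\qquad
(\rho_n,\alpha_n)=\Big(1-2^{-n},\frac1{2N}\Big)\ \text{ for }0\le n<N,\qquad(\rho_N,\alpha_N)=\Big(1,\frac12\Big).
\end{equation}
Note that $\epsilon/2<2^{-(N-1)}\le\epsilon$. Each iteration uses one sample and transmits one vector, and \eqref{params} depends on $\mu\nu$ alone. The added cost over exact diffusion is $N$ local vectors.

\section{Error Dynamics of Multiscale Exact Diffusion}
\begin{assumption}[\sc Costs]\label{as-cost}
Each $J_k$ is twice continuously differentiable, and $\nu I\preceq\nabla^2J_k(w)\preceq\delta I$ for all $w$, with $\nu>0$. \qd
\end{assumption}
\begin{assumption}[\sc Combination matrix]\label{as-net}
The matrix $A$ is symmetric, nonnegative and doubly stochastic. The graph of its positive off-diagonal entries is connected, and $K\ge2$. \qd
\end{assumption}
The matrix $L=I-\bar A$ has eigenvalues $0=\theta_1<\theta_2\le\dots\le\theta_K\le1$ and orthonormal eigenvectors $u_1,\dots,u_K$. We let $\lambda$ be the second largest eigenvalue of $A$, so that $\theta_2=(1-\lambda)/2$. We also set $\Pi=\bar AL^\dagger$, which satisfies $0\preceq\Pi\preceq I/\theta_2$.

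\subsection{Error Dynamics}
Steps \eqref{correct}--\eqref{store} form a linear system with input $\psi_i$, output $w_i$ and state $(y_i^n)_n$. We call it the \emph{mixing system}.

\begin{lemma}[\sc Energy inequality]\label{lem-energy}
Under Assumption~\ref{as-net}, every trajectory of the mixing system whose initial memories have zero block average satisfies
\begin{gather}
\psi_i=w_i+\textstyle\sum_n\alpha_ny_i^n,\qquad \Pi(y_i^n-\rho_ny^n_{i-1})=w_i^\perp,\label{ident}\\
\|w_i\|^2+\textstyle\sum_n\alpha_n\|y_i^n\|_\Pi^2\le\|\psi_i\|^2+\sum_n\alpha_n\rho_n^2\|y_{i-1}^n\|_\Pi^2.\label{energy}
\end{gather}
\end{lemma}
\noindent\textbf{Proof.} Averaging \eqref{store} with the weights $\alpha_n$ gives the first identity. Since $\phi_i-w_i=L\phi_i$, the memories keep a zero block average, and $\Pi L\phi_i=w_i^\perp$ gives the second identity. Hence
\[
2w_i\tran y_i^n=2(y_i^n-\rho_ny_{i-1}^n)\tran\Pi y_i^n\ge\|y_i^n\|_\Pi^2-\rho_n^2\|y^n_{i-1}\|_\Pi^2 .
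\]
Insert this into $\|\psi_i\|^2\ge\|w_i\|^2+2\sum_n\alpha_nw_i\tran y_i^n$. \qd

Define the gradient noise $s_{k,i}=\nabla Q(w_{k,i-1};x_{k,i})-\nabla J_k(w_{k,i-1})$, the error $\tw_i=w_i-\one w^\star$, and
\[
h=\col\{\nabla J_k(w^\star)\},\qquad \Delta(x)=\col\{\nabla J_k(w^\star+x_k)\}-h .
\]
Optimality of $w^\star$ gives $\bar h=0$. The mixing system has an equilibrium with input $\one w^\star-\mu h$, output $\one w^\star$, memory $y^N=-2\mu h$ and all other memories zero. Subtracting it shows that $\tw_i$ is the output for the input
\begin{equation}\label{err-input}
\tw_{i-1}-\mu\Delta(\tw_{i-1})-\mu s_i ,
\end{equation}
with initial memories $y_0^N=2\mu h$ and $y_0^n=0$ for $n<N$.

\subsection{Transformed Error Dynamics}
We split the error into three parts:
\begin{equation}\label{split}
\tw_i=\one z_i+v_i+e_i .
\end{equation}
The first part is the error of centralized SGD, started at the solution:
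\begin{equation}\label{zrec}
z_i=z_{i-1}-\mu\,\overline{\Delta(\one z_{i-1})}-\mu\bar s_i,\qquad z_0=0 .
\end{equation}
The second part $v_i$ is the output of the mixing system, with $v_0=0$ and zero initial memories, for the input
\begin{equation}\label{vrec}
(1-\epsilon)v_{i-1}-\mu(s_i^\perp+r_i),\qquad r_i=\Delta(\one z_{i-1})^\perp .
\end{equation}
The input $\one z_i$ passes through the mixing system unchanged. By linearity and the mean-value theorem, the residual $e_i$ is therefore the output for the input
\begin{equation}\label{erec}
\psi_i^e=(I-\mu H_i)e_{i-1}-\mu(H_i-\nu I)v_{i-1},
\end{equation}
where $H_i$ is symmetric and $\nu I\preceq H_i\preceq\delta I$. The residual carries the initial conditions $e_0=\tw_0$ and $y_0^N=2\mu h$. Set
\[
\gamma=\frac1{16}\min\Big\{\mu\nu,\frac{\theta_2}{\mu\delta}\Big\},\qquad
D_T=\Big(\|w^{\rm o}-w^\star\|^2+\frac{2\mu^2b^2}{\theta_2}\Big)\frac{\exp(-\gamma T/4)}{\epsilon T}.
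\]

\begin{lemma}[\sc Residual]\label{lem-res}
Under Assumptions~\ref{as-cost}--\ref{as-net} and for $\mu\le1/\delta$, every noise realization satisfies
\[
\frac1T\sum_{i=T}^{2T-1}\|e_i\|^2\le3KD_T+\frac{4\delta}{\nu T}\sum_{i=0}^{2T-1}\|v_i\|^2 .
\]
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{app-res}. \qd

It remains to study the linear recursion for $v_i$. Let $\zeta$ denote the unit delay. Along an eigenvector of $L$ with eigenvalue $\theta\in(0,1)$, we have $\phi_i-v_i=\frac{\theta}{1-\theta}v_i$. By \eqref{store} and \eqref{ident}, the transfer function from $-\mu(s_i^\perp+r_i)$ to $v_i$ is
\begin{equation}\label{tf}
F_\theta(\zeta)=\Big(1-(1-\epsilon)\zeta+\frac{\theta}{1-\theta}Z(\zeta)\Big)^{-1},\qquad Z(\zeta)=\sum_n\frac{\alpha_n}{1-\rho_n\zeta}.
\end{equation}
For $\theta=1$ it is $F_1=0$.

\begin{lemma}[\sc Linear response]\label{lem-lin}
For the parameters \eqref{params}, $0<\epsilon\le1$ and $0<\theta\le1$,
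\[
\max\big\{\|F_\theta\|_2^2,\ \|F_\theta\|_\infty\big\}\le C\eta(\theta),\qquad\text{where }\ \eta(\theta)=\frac1{\epsilon+\theta+\sqrt\theta/N}.
\]
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{app-lin}. \qd

The term $\sqrt\theta/N$ is the source of the improvement. Under exact diffusion, mode $\theta$ oscillates at a frequency near $\sqrt\theta$ and is damped only at a rate of order $\epsilon+\theta$. The memory with $1-\rho_n\approx\sqrt\theta$ absorbs this oscillation. The choice \eqref{params} provides such a memory for every mode with $\sqrt\theta>\epsilon$, whatever the graph.

\section{Mean-square Convergence}
\begin{assumption}[\sc Gradient noise]\label{as-noise}
Given the past up to iteration $i-1$, the vectors $s_{1,i},\dots,s_{K,i}$ are independent and have zero mean. \qd
\end{assumption}
The network enters the steady-state error through
\[
\Gamma=\max_k\sum_{j=2}^Ku_j(k)^2\,\eta(\theta_j).
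\]

\begin{theorem}[\sc Mean-square convergence]\label{thm-upper}
Let Assumptions~\ref{as-cost}--\ref{as-net} hold, let $\mu\le1/\delta$, and run \eqref{adapt}--\eqref{params}. Suppose that $\frac1{2TK}\sum_{i=1}^{2T}\bE\|s_i\|^2\le\sigma^2$.

(a) Under Assumption~\ref{as-noise},
\begin{equation}\label{upper}
\MSD_T\le C\Big(\frac{\mu\sigma^2}{K\nu}+\frac{\delta^2}{\nu^2}\,\Gamma\mu^2\sigma^2+D_T\Big).
\end{equation}

(b) If instead the $s_i$ are arbitrary perturbations with $\bar s_i=0$, then
\begin{equation}\label{upper-b}
\MSD_T\le C\Big(\frac\delta\nu\,\eta(\theta_2)^2\mu^2\sigma^2+D_T\Big),\qquad\text{and }\ \eta(\theta_2)^2\le\frac{2N^2}{1-\lambda}.
\end{equation}
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app-upper}. \qd

Part (b) describes heterogeneity that varies arbitrarily in time while $w^\star$ stays in place. In both parts the static heterogeneity $b^2$ appears only in $D_T$, which decays exponentially. In particular, the strategy converges linearly to $w^\star$ when there is no noise.

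To bound $\Gamma$, let $\underline a$ be the smallest weight on an edge. Let $\underline n$ be the smallest neighborhood size, counting the agent itself, and set $\chi=1/(\underline a\,\underline n)$. For neighborhood sizes $n_k$ and Metropolis weights $a_{\ell k}=1/\max\{n_k,n_\ell\}$, we have $\chi\le\max_kn_k/\min_kn_k$.

\begin{lemma}[\sc Network factor]\label{lem-graph}
Under Assumption~\ref{as-net}, we have $\theta_2\ge1/(169\chi K^2)$ and
\[
\Gamma\le\min\big\{1/\theta_2,\ N/\sqrt{\theta_2},\ 26\sqrt\chi\,N^2\big\}.
\]
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{app-graph}. \qd

Letting $T\to\infty$ in \eqref{upper} now gives \eqref{upper-intro}.

\begin{remark}[\sc Noise that grows with the error]
The analysis in \cite{source} allows the conditional variance of $s_{k,i}$ to be $\beta^2\|\tw_{k,i-1}\|^2+\sigma_k^2$. Let $\sigma_0^2=\frac1K\sum_k\sigma_k^2$, and suppose that also $\mu\beta^2\le\nu/2$. The input \eqref{err-input} then has mean square at most $(1-\epsilon/2)\bE\|\tw_{i-1}\|^2+\mu^2K\sigma_0^2$. Summing \eqref{energy} over $i$ shows that the time average of $\bE\|\tw_i\|^2/K$ is at most $2\mu\sigma_0^2/\nu+O(1/T)$. Theorem~\ref{thm-upper} thus applies with $\sigma^2=2\sigma_0^2+O(1/T)$, and \eqref{upper-intro} continues to hold. \qd
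\end{remark}

\begin{remark}[\sc Transient time]
Fix $\chi$ and the problem constants, and take $\mu=192\ln T/(\nu T)$. By Lemma~\ref{lem-graph}, once $T$ exceeds a threshold of order $\widetilde O(K)$ we have $\gamma=\epsilon/16$ and $D_T=O(T^{-3})$, and \eqref{upper} gives $\MSD_T=\widetilde O(1/(KT))$. On a cycle, the corresponding thresholds are $K^3$ in \cite{huangpu,yah} for exact diffusion and $K^{3/2}$ in \cite{dsmt}. The multi-round variant in \cite{yah} also reaches $\widetilde O(K)$ there, given $\lambda$. On well-connected graphs, that variant and \cite{dsmt} have smaller thresholds than ours. \qd
\end{remark}

\section{Limits on the Mean-square Deviation}
\begin{definition}[\sc Linear strategy]
Each agent has any finite number of registers, with deterministic initial values. At every iteration all agents execute the same finite list of instructions. An instruction stores in a register one of the following:
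\begin{enumerate}
\item a linear combination of the registers of the agent;
\item the stochastic gradient $\nabla Q(p_k;x_{k,i})$ at a register $p_k$;
\item the average $\sum_\ell a_{\ell k}p_\ell$ of a register $p$ over the neighbors, which we call a \emph{combination step}.
\end{enumerate}
One register holds $w_{k,i}$ at the end of iteration $i$. The instructions and their coefficients may depend on $i$, $\mu$, $K$, $A$ and the problem statistics, but not on the agent index or the data. An \emph{isolated agent} runs the same program with each combination step returning its own $p_k$. \qd
\end{definition}
The lower bounds hold already for the scalar problem
\begin{equation}\label{test}
J_k(w)=\frac\nu2w^2,\qquad\nabla Q(w;x_{k,i})=\nu w+s_{k,i},
\end{equation}
for which $b=0$ and $\delta=\nu$. On a cycle we take all edge weights to be equal. The noise is called \emph{white} if the $s_{k,i}$ are independent with zero mean and variance $\sigma^2$.

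\subsection{A Conservation Law}
\begin{theorem}[\sc Conservation of cooperation gain]\label{thm-law}
Let a linear strategy perform $m$ combination steps in its first $T$ iterations, for problem \eqref{test} on a cycle with $K>2m$. Let the vectors $(s_{k,1},\dots,s_{k,T})$ have zero mean and a common, arbitrary covariance matrix, and let them be uncorrelated across agents. Let $R$ be the covariance matrix of $(w_{k,1},\dots,w_{k,T})$, and let $R_0$ be that of an isolated agent. Then the range of $R_0$ lies in the range of $R$, and
\begin{equation}\label{law}
\Tr(R^\dagger R_0)\le T+2m .
\end{equation}
Consequently,
\begin{equation}\label{nuclear}
\sum_{i=1}^T\bE\,|w_{k,i}-w^\star|^2\ \ge\ \Tr R\ \ge\ \frac{\big(\Tr R_0^{1/2}\big)^2}{T+2m}.
\end{equation}
For every $T$ and $m$, some linear strategy attains equality in \eqref{law} under white noise.
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app-law}. \qd

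With one combination step per iteration, an agent can hear from $2T+1$ agents, and a single eigenvalue of $R^\dagger R_0$ can be that large. The theorem says that the $T$ eigenvalues nevertheless have mean at most $3$.

For a time-invariant strategy, the temporal modes are frequencies. Consider white noise on the infinite line, which is the limit of long cycles. Let $P(\omega)$ and $P_0(\omega)$ be the steady-state error spectra of a networked and an isolated agent, and let $G=P_0/P$.

\begin{corollary}[\sc Waterbed effect]\label{cor-water}
Let a time-invariant linear strategy use $m_1$ combination steps per iteration, and let both of these steady-state variances be finite. Then $\frac1{2\pi}\int_{-\pi}^\pi G(\omega)\,d\omega\le1+2m_1$.
\end{corollary}
\noindent\textbf{Proof.} See Appendix~\ref{app-cor}. \qd

\noindent\textbf{Example (How three strategies spend the budget).} Take edge weights $1/2$, so that $\theta=\sin^2(\vartheta/2)$ with $\vartheta$ uniform on $(-\pi,\pi)$. In \eqref{tf}, let $F_0=1/(1-(1-\epsilon)\zeta)$, and let $q=\sqrt{ZF_0}$ be the root with positive real part. Then $F_\theta=F_0/(1+q^2t^2)$ with $t=\tan(\vartheta/2)$. Evaluating the integral by residues at $\zeta=e^{\jmath\omega}$ gives
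\[
G=\Big(\frac1\pi\int_{\RR}\frac{dt}{(1+t^2)|1+q^2t^2|^2}\Big)^{-1}=2\re q+\frac{2\re q}{|q|^2+2\re q}.
\]
The mean of $\re q$ is $q(0)=1$. So the mean of $G$ lies between $2$ and $3$ for every choice of memories.

Since $Z$ and $F_0$ lie in the same quadrant, $\re q$ is of the order of $|ZF_0|^{1/2}(\re Z/|Z|+\re F_0/|F_0|)$. For $\epsilon\le|\omega|\le1$ this yields
\[
G\asymp|\omega|^{-1/2}\ \text{ (diffusion)},\qquad G\asymp1+\frac{\epsilon}{\omega^2}\ \text{ (exact diffusion)},\qquad G\ge\frac{c}{N|\omega|}\ \text{ (multiscale)}.
\]
For noise concentrated near $\omega=\sqrt\epsilon$, exact diffusion is therefore worse than diffusion by a factor of order $\epsilon^{-1/4}$, even though the network is sparse. \qd

\subsection{The Optimal Error on Cycles}
\begin{corollary}[\sc Error floor]\label{cor-floor}
Consider problem \eqref{test} with white noise and $\epsilon\le10^{-3}$. Let a linear strategy use at most $m_1\ge1$ combination steps per iteration, and let it reduce to SGD with step-size $\mu$ for an isolated agent. On cycles,
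\begin{equation}\label{floor-inf}
\liminf_{K\to\infty}\MSD\ge\frac{\mu^2\sigma^2}{(1+2m_1)\pi^2}\ln^2\frac1{\mu\nu}.
\end{equation}
If $m_1=1$, then for every $K\ge3$,
\begin{equation}\label{floor}
\MSD\ge c\Big(\frac{\mu\sigma^2}{K\nu}+\mu^2\sigma^2\ln^2\frac1{\mu\nu}\Big).
\end{equation}
\end{corollary}
\noindent\textbf{Proof.} See Appendix~\ref{app-cor}. \qd

Multiscale exact diffusion belongs to this class with $m_1=1$, because the memories of an isolated agent stay at zero. With Metropolis weights it attains \eqref{floor} up to an absolute constant. Knowledge of $K$, additional memory and time-varying coefficients can thus improve only the constant.

\subsection{Comparison with Fixed Recursions}
Consider a linear strategy that repeats the same instructions at every iteration and evaluates one gradient. Suppose that $\mu$ enters only as the factor multiplying this gradient, and that the other coefficients are numerical constants. For problem \eqref{test}, its registers evolve along an eigenvector of $L$ as
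\begin{equation}\label{ss}
\xi_i=\mathsf M(\theta,\epsilon)\,\xi_{i-1}-\mu\,\mathsf b(\theta)s_i,\qquad w_i=\mathsf c\tran\xi_i,
\end{equation}
where $\mathsf M$ and $\mathsf b$ are polynomial. We call the strategy a \emph{fixed recursion} if $\mathsf c\tran\mathsf M(0,0)^t\mathsf b(0)\to1$ as $t\to\infty$. This says that an isolated agent accumulates its gradients, with or without momentum. The recursion is \emph{stable} on a network if $\mathsf M(\theta_j,\epsilon)$ has spectral radius below one for all $j\ge2$.

\begin{theorem}[\sc Limits of fixed recursions]\label{thm-fixed}
For each fixed recursion there is a constant $c_0>0$ with the following properties. Let $\epsilon\le c_0$, and let the recursion be stable for problem \eqref{test} on a network that satisfies Assumption~\ref{as-net}.

(a) Under white noise,
\[
\MSD\ge\frac{c_0\,\mu^2\sigma^2}K\sum_{j\ge2:\ \theta_j\le c_0}\frac1{\theta_j+\epsilon}.
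\]

(b) If $\theta_2\le c_0$, there is a frequency $\omega$ for which the perturbation $s_i=\sigma\sqrt K\,u_2\cos(\omega i)$ gives
\[
\MSD\ge\frac{c_0\,\mu^2\sigma^2}{(\theta_2+\epsilon)^2}.
\]
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app-fixed}. \qd

On a cycle, $\theta_j\le C(j/K)^2$. For large $K$ and small $\epsilon$, the bound in (a) is then at least of order $\mu^2\sigma^2\min\{K,\epsilon^{-1/2}\}$. A fixed recursion can therefore match centralized SGD within a constant factor only if $\mu\nu=O(1/K^2)$. The multiscale strategy does so for $\mu\nu=O(1/(K\log^2K))$, and Corollary~\ref{cor-floor} shows that this range is the largest possible in its class.

The perturbation in (b) has $\bar s_i=0$ and power at most $\sigma^2$. At $\omega=0$ it is static heterogeneity with $b=\sigma$, to which a bias-corrected recursion does not respond in steady state. Part (b) shows that such a recursion has only moved the amplification $1/(1-\lambda)^2$ to another frequency. By \eqref{upper-b}, the multiscale strategy lowers it to $O(N^2/(1-\lambda))$ at all frequencies.

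\appendices
\section{Proof of Lemma~\ref{lem-res}}\label{app-res}
In this appendix, $y_i^n$ denotes the memories of the trajectory with input \eqref{erec}. Define
\[
Y_i=\sum_{n<N}\alpha_n\|y_i^n\|_\Pi^2,\qquad \mathcal E_i=\|e_i\|^2+Y_i+\tfrac12\|y_i^N\|_\Pi^2,\qquad U_i=\mu\|e_{i-1}\|^2_{H_i},\qquad V_i=\mu\delta\|v_{i-1}\|^2 .
\]
Write $\psi_i^e=(I-\mu H_i)e_{i-1}+\mu H_ix$ with $x=-(I-\nu H_i^{-1})v_{i-1}$, and note that $\|x\|\le\|v_{i-1}\|$. Since $0\preceq\mu H_i\preceq I$, convexity of the square in an eigenbasis of $H_i$ gives $\|\psi_i^e\|^2\le\|e_{i-1}\|^2-U_i+V_i$. Also, $1-\rho_n^2\ge2^{-n}\ge\epsilon/2$ for $n<N$. Hence \eqref{energy} yields
\begin{equation}\label{A1}
\mathcal E_i\le\mathcal E_{i-1}-U_i-\tfrac\epsilon2Y_{i-1}+V_i .
\end{equation}

The memory $y^N$ does not forget, so we add a cross term $X_i=e_i\tran\Pi y_i^N$. Let $d_i=e_{i-1}-\psi_i^e$ and $\hat y_i=\sum_{n<N}\alpha_ny_i^n$. By \eqref{ident} and Young's inequality,
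\begin{align*}
X_i-X_{i-1}&=-\big(d_i+\hat y_i+\tfrac12y_i^N\big)\tran\Pi y_i^N+e_{i-1}\tran e_i^\perp\\
&\le-\tfrac14\|y_i^N\|_\Pi^2+2\|d_i\|_\Pi^2+2\|\hat y_i\|_\Pi^2+\tfrac12\|e_{i-1}\|^2+\tfrac12\|e_i\|^2 .
\end{align*}
Here $2\|\hat y_i\|_\Pi^2\le Y_i$, because $\sum_{n<N}\alpha_n=1/2$. Moreover, $\|d_i\|^2\le2\mu\delta(U_i+V_i)$. Thus $X_i'=X_i-\frac32Y_i-\|e_i\|^2$ satisfies
\begin{equation}\label{A2}
X_i'-X_{i-1}'\le-\tfrac12\mathcal E_i+\tfrac32Y_{i-1}+\tfrac32\|e_{i-1}\|^2+\frac{4\mu\delta}{\theta_2}(U_i+V_i).
\end{equation}

Let $\mathcal L_i=\mathcal E_i+\gamma X_i'$. A minimum is at most a geometric mean, so $\gamma\le\sqrt{\theta_2}/16$. Together with $|X_i|\le\mathcal E_i/\sqrt{\theta_2}$, this gives $\frac12\mathcal E_i\le\mathcal L_i\le\frac32\mathcal E_i$. Add $\gamma$ times \eqref{A2} to \eqref{A1}, and use $4\gamma\mu\delta/\theta_2\le1/4$, $\gamma\le\epsilon/16$ and $U_i\ge\epsilon\|e_{i-1}\|^2$. The result is
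\begin{equation}\label{A3}
(1+\gamma/3)\mathcal L_i+\tfrac\epsilon2\|e_{i-1}\|^2\le\mathcal L_{i-1}+2V_i .
\end{equation}
Iterating \eqref{A3} gives $\mathcal L_T\le\exp(-\gamma T/4)\mathcal L_0+2\sum_{i\le T}V_i$. Summing \eqref{A3} over $T<i\le2T$ then gives
\[
\frac\epsilon2\sum_{i=T}^{2T-1}\|e_i\|^2\le\frac32\exp(-\gamma T/4)\,\mathcal E_0+2\mu\delta\sum_{i=0}^{2T-1}\|v_i\|^2 .
\]
The lemma follows from $\mathcal E_0\le K(\|w^{\rm o}-w^\star\|^2+2\mu^2b^2/\theta_2)$.

\section{Proof of Lemma~\ref{lem-lin}}\label{app-lin}
Let $\theta<1$ and $F=F_\theta$. For $|\zeta|<1$ and $\rho\in[0,1]$ we have $\re\frac1{1-\rho\zeta}\ge\frac12$, so $\re(1/F)\ge\epsilon+\theta/2$. Hence $F$ is a bounded rational function on the disk with $\re F\ge0$. The mean of $\re F$ on the unit circle is $F(0)=1-\theta\le1$. We use the relations
\begin{equation}\label{B1}
|F|\le\frac1{\re(1/F)},\qquad|F|^2=\frac{\re F}{\re(1/F)} .
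\end{equation}
They show that $\|F\|_\infty$ and $\|F\|_2^2$ are at most $1/(\epsilon+\theta/2)$. It remains to bound both by $CN/\sqrt\theta$. This is already implied if $\sqrt\theta\le\epsilon$ or $\theta\ge1/16$, so assume $\epsilon<\sqrt\theta<1/4$.

Let $\zeta=e^{\jmath\omega}\ne1$ and $\tau=|1-\zeta|\le2$. For $\rho\in[0,1]$,
\[
|1-\rho\zeta|^2=(1-\rho)^2+\rho\tau^2\ge\tau^2/4 .
\]
If $\tau\ge4\sqrt\theta$, then $|1/F|\ge\tau/2-4\theta/\tau\ge\tau/4$. On this arc $|F|\le1/\sqrt\theta$. Since $2|\omega|/\pi\le\tau\le|\omega|$, the arc contributes at most $\pi/\sqrt\theta$ to $\|F\|_2^2$.

If $\tau<4\sqrt\theta$, choose $n$ with $\sqrt\theta/2<2^{-n}\le\sqrt\theta$. We have $n<N$ because $\sqrt\theta>\epsilon$. All terms of $Z$ have positive real part, so
\[
\re\frac1F\ge\frac\theta{2N}\cdot\frac{2^{-n}}{4^{-n}+\tau^2}\ge\frac{\sqrt\theta}{68N}.
\]
By \eqref{B1}, on this arc $|F|\le68N/\sqrt\theta$, and the arc contributes at most $68N/\sqrt\theta$ to $\|F\|_2^2$.

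\section{Proof of Theorem~\ref{thm-upper}}\label{app-upper}
Sums in this appendix run over $0\le i<2T$. By \eqref{split} and Lemma~\ref{lem-res},
\begin{equation}\label{C1}
\MSD_T\le\frac3T\sum_i\bE\|z_i\|^2+\frac{15\,\delta}{\nu TK}\sum_i\bE\|v_i\|^2+9D_T .
\end{equation}

(a) The mean-value theorem gives $\Delta(\one z_i)=\col\{H'_{k,i}z_i\}$ with $\nu I\preceq H'_{k,i}\preceq\delta I$. Let $\bar H_i$ be the average of these matrices over $k$. From \eqref{zrec} and Assumption~\ref{as-noise},
\[
\bE\|z_{i+1}\|^2\le\bE\|z_i\|^2-\mu\,\bE\|z_i\|_{\bar H_i}^2+\mu^2\,\bE\|s_{i+1}\|^2/K^2 .
\]
Summing gives $\sum_i\bE\|z_i\|^2_{\bar H_i}\le2T\mu\sigma^2/K$. Since $\|r_{i+1}\|^2\le\|\Delta(\one z_i)\|^2\le K\delta\|z_i\|^2_{\bar H_i}$, we obtain
\begin{equation}\label{C2}
\sum_i\bE\|z_i\|^2\le\frac{2T\mu\sigma^2}{K\nu},\qquad\sum_i\bE\|r_{i+1}\|^2\le2T\mu\delta\sigma^2 .
\end{equation}

Write $v_i=v_i^s+v_i^r$ for the responses to $s^\perp$ and to $r$. The noise vectors are uncorrelated across time and across agents. Hence Lemma~\ref{lem-lin} gives
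\[
\sum_i\bE\|v_i^s\|^2\le\mu^2\sum_i\sum_k\bE\|s_{k,i+1}\|^2\sum_{j\ge2}u_j(k)^2\|F_{\theta_j}\|_2^2\le CTK\,\Gamma\mu^2\sigma^2 .
\]
Parseval's identity, causality and Lemma~\ref{lem-lin} also give
\begin{equation}\label{C3}
\sum_i\|v_i^r\|^2\le C\mu^2\eta(\theta_2)^2\sum_i\|r_{i+1}\|^2 .
\end{equation}
Some agent has $u_2(k)^2\ge1/K$, so $\eta(\theta_2)\le K\Gamma$. In addition, $\eta(\theta_2)\le1/(\mu\nu)$. Using each bound once in \eqref{C3}, together with \eqref{C2}, we get $\sum_i\bE\|v_i^r\|^2\le CTK(\delta/\nu)\Gamma\mu^2\sigma^2$. Substitution into \eqref{C1} proves \eqref{upper}.

(b) Now $z_i=0$ and $r_i=0$ for all $i$. Inequality \eqref{C3} holds with $v$ and $s$ in place of $v^r$ and $r$, and \eqref{C1} gives \eqref{upper-b}.

\section{Proof of Lemma~\ref{lem-graph}}\label{app-graph}
The first two bounds on $\Gamma$ follow from $\Gamma\le\eta(\theta_2)$. For the remaining claims we show that, for every agent $k$ and every $x>0$,
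\begin{equation}\label{D1}
p:=\sum_{j:\ 0<\theta_j\le x}u_j(k)^2\le13\sqrt{\chi x}.
\end{equation}
Assume $p>0$, and let $f=p^{-1/2}\sum_{0<\theta_j\le x}u_j(k)u_j$. Then $\|f\|=1$, $f(k)=\sqrt p$, and the entries of $f$ sum to zero. Moreover,
\[
x\ge f\tran Lf\ge\frac{\underline a}2\sum_{\text{edges }\{\ell,\ell'\}}\big(f(\ell)-f(\ell')\big)^2 .
\]
The set $\mathcal B=\{\ell:f(\ell)>\sqrt p/2\}$ contains $k$, has at most $4/p$ elements, and has a nonempty complement.

If $p\,\underline n>8$, then at least $\underline n/2$ neighbors of $k$ lie outside $\mathcal B$. Hence $x\ge p/(16\chi)\ge p^2/(16\chi)$.

If $p\,\underline n\le8$, take a shortest path $k=k_0,\dots,k_d$ from $k$ to the complement of $\mathcal B$. The neighborhoods of those among $k_0,k_3,k_6,\dots$ whose index is at most $d-2$ are disjoint subsets of $\mathcal B$. Thus $(d-1)\underline n/3\le4/p$, and so $d\le20/(p\,\underline n)$. The Cauchy--Schwarz inequality along the path gives $x\ge\underline a\,p/(8d)\ge p^2/(160\chi)$. This proves \eqref{D1}.

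Taking $x=\theta_2$ and an agent with $u_2(k)^2\ge1/K$ gives the bound on $\theta_2$. For the bound on $\Gamma$, the eigenvalues in $(0,4^{-(N-1)}]$ have total weight at most $13\sqrt\chi\,\epsilon$, and there $\eta\le1/\epsilon$. For $1\le n<N$, the eigenvalues in $(4^{-n},4^{-(n-1)}]$ have weight at most $26\sqrt\chi\,2^{-n}$, and there $\eta\le N2^n$. Therefore $\Gamma\le13\sqrt\chi+26\sqrt\chi\,N(N-1)\le26\sqrt\chi\,N^2$.

\section{Proof of Theorem~\ref{thm-law}}\label{app-law}
Let $\mathsf s_k,\mathsf w_k\in\RR^T$ collect the noise and the iterates of agent $k$, and let $S$ be the covariance matrix of $\mathsf s_k$. Initial values affect only the means, so we set them to zero.

\emph{Step 1: a rank bound.} Run the program on the infinite line with the same weights. It is linear and identical at all agents, and each combination step moves information by one hop. Hence
\begin{equation}\label{E1}
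\mathsf w_k=\sum_{d}C_d\,\mathsf s_{k+d}
\end{equation}
for $T\times T$ matrices $C_d$ that vanish when $|d|>m$. The same formula holds on the cycle, and the agents in it are distinct because $K>2m$. An isolated agent behaves like a network in which all agents see the same noise. With $C_\Sigma=\sum_dC_d$, we thus have
\[
R=\sum_dC_dSC_d\tran,\qquad R_0=C_\Sigma SC_\Sigma\tran .
\]
This implies the inclusion of ranges.

On the line, set $\mathsf s_k=0$ for all $k\le0$. The registers of these agents are then linear functions of the $m$ numbers that agent $1$ sends to agent $0$. So the map from $(\mathsf s_{d'})_{d'\ge1}$ to $(\mathsf w_{1-d})_{d\ge1}$ has rank at most $m$. By \eqref{E1}, this map is the block Hankel matrix $[C_{d+d'-1}]_{d,d'\ge1}$.

Now define $B_d=S^{1/2}C_d\tran(R^\dagger)^{1/2}$. Transposing the Hankel matrix and multiplying it by block-diagonal matrices shows that $[B_{d+d'-1}]_{d,d'\ge1}$ also has rank at most $m$. Moreover,
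\begin{equation}\label{E2}
\sum_dB_d\tran B_d\preceq I,\qquad\Big\|\sum_dB_d\Big\|_{\rm F}^2=\Tr(R^\dagger R_0).
\end{equation}

\emph{Step 2: a trace identity.} Let $\mathcal V_+$ be the column space of $[B_{d+d'-1}]$. It consists of sequences $f=(f_d)_{d\ge1}$ in $\RR^T$ that vanish for $d>m$, and its dimension is at most $m$. The shift $(\mathsf Df)_d=f_{d+1}$ maps each block column to the next one. It therefore leaves $\mathcal V_+$ invariant, and it is nilpotent there.

Let $\Sigma f=\sum_df_d$. Expanding the square gives
\[
\|\Sigma f\|^2=\|f\|^2+2\sum_{t\ge1}\langle f,\mathsf D^tf\rangle .
\]
Sum this identity over an orthonormal basis of $\mathcal V_+$. Nilpotent maps have zero trace, so
\[
\big\|\Sigma|_{\mathcal V_+}\big\|_{\rm F}^2=\dim\mathcal V_++2\sum_{t\ge1}\Tr\big(\mathsf D^t|_{\mathcal V_+}\big)=\dim\mathcal V_+\le m .
\]
The same construction for $d\le-1$ gives a space $\mathcal V_-$ with the same bound.

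\emph{Step 3: conclusion.} Form the orthogonal sum $\mathcal V=\mathcal V_-\oplus\RR^T\oplus\mathcal V_+$, whose middle term is the position $d=0$. Then $\|\Sigma|_{\mathcal V}\|_{\rm F}^2\le T+2m$. The map $\mathsf B:\xi\mapsto(B_d\xi)_d$ sends $\RR^T$ into $\mathcal V$, and it has norm at most one by \eqref{E2}. Therefore
\[
\Tr(R^\dagger R_0)=\|\Sigma\mathsf B\|_{\rm F}^2\le T+2m .
\]
Inequality \eqref{nuclear} follows from
\[
\Tr R_0^{1/2}=\Tr\big(R^{1/2}(R^\dagger)^{1/2}R_0^{1/2}\big)\le(\Tr R)^{1/2}\big(\Tr R^\dagger R_0\big)^{1/2}.
\]

For the case of equality, write $m$ as a sum of nonnegative integers $m^{(1)},\dots,m^{(T)}$. The uniform average over the $2m^{(i)}+1$ nearest agents is a polynomial in $A$ of degree $m^{(i)}$. Let $w_{k,i}$ be this average of the gradients $\nabla Q(0;x_{\ell,i})$. Under white noise, $R^\dagger R_0$ is diagonal with entries $2m^{(i)}+1$, and its trace is $T+2m$.

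\section{Proofs of Corollaries~\ref{cor-water} and~\ref{cor-floor}}\label{app-cor}
\emph{Corollary~\ref{cor-water}.} Take $S=I$ and $m=m_1T$. The matrices $C_d$ and $C_\Sigma$ are now lower triangular Toeplitz. Their symbols satisfy $P=\sum_d|\hat C_d|^2$ and $P_0=|\hat C_\Sigma|^2$, and both functions are integrable. For any matrix $W$, inequality \eqref{law} and the Cauchy--Schwarz inequality give
\[
|\Tr(WC_\Sigma)|^2\le(1+2m_1)\,T\sum_d\|WC_d\|_{\rm F}^2 .
\]
Let $W$ be the Toeplitz matrix of a trigonometric polynomial $\hat W$. Divide by $T^2$ and let $T\to\infty$. Each term $\|WC_d\|_{\rm F}^2/T$ is at most $\sup|\hat W|^2\,\|\hat C_d\|_2^2$, so dominated convergence yields
\[
\Big|\frac1{2\pi}\int\hat W\hat C_\Sigma\,d\omega\Big|^2\le(1+2m_1)\,\frac1{2\pi}\int|\hat W|^2P\,d\omega .
\]
By the Riesz representation theorem in $L^2(P\,d\omega/2\pi)$ and the uniqueness of Fourier coefficients, $\hat C_\Sigma=gP$ for some $g$ with $\frac1{2\pi}\int|g|^2P\,d\omega\le1+2m_1$. Finally, $|g|^2P=G$.

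\emph{Corollary~\ref{cor-floor}.} Let $B=\lfloor(K-1)/(2m_1)\rfloor\ge1$, and consider any $B$ consecutive iterations. The noise that enters during this window is independent of earlier noise. Keeping only its contribution can therefore only reduce the error. That contribution is produced by the instructions of the window, started from zero registers, so Theorem~\ref{thm-law} applies with $T=B$ and $m\le m_1B$.

An isolated agent runs SGD. Hence $R_0=\mu^2\sigma^2\mathsf T\mathsf T\tran$, where $\mathsf T$ is lower triangular with entries $(1-\epsilon)^{i-i'}$. Let $W$ have zero diagonal and off-diagonal entries $1/(\pi(i-i'))$. It is a section of the Toeplitz operator with symbol $\jmath(\pi-\omega)/\pi$ on $(0,2\pi)$, so $\|W\|\le1$. Duality between the nuclear and spectral norms gives
\[
\Tr R_0^{1/2}\ge\mu\sigma\Tr(W\tran\mathsf T)=\frac{\mu\sigma B}\pi\,\Lambda_B,\qquad\Lambda_B=\sum_{t=1}^{B-1}\Big(1-\frac tB\Big)\frac{(1-\epsilon)^t}t .
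\]
Applying \eqref{nuclear} to consecutive windows, we obtain
\begin{equation}\label{F1}
\MSD\ge\frac{\mu^2\sigma^2\Lambda_B^2}{(1+2m_1)\pi^2}.
\end{equation}
As $B\to\infty$, $\Lambda_B\to\ln(1/\epsilon)$. This proves \eqref{floor-inf}.

Now let $m_1=1$, so that $B\ge K/4$. Combination steps preserve network averages. Hence $\bar w_i$ follows SGD with noise variance $\sigma^2/K$, and
\begin{equation}\label{F2}
\MSD\ge\frac{\mu\sigma^2}{2K\nu}.
\end{equation}
If $K<\epsilon^{-1/2}$, the right side of \eqref{F2} is at least $\frac12\mu^2\sigma^2\epsilon^{-1/2}\ge c\mu^2\sigma^2\ln^2(1/\epsilon)$, and \eqref{floor} follows. Otherwise set $x=1/(\epsilon+1/B)$, which satisfies $1/(5\sqrt\epsilon)\le x<B$. Then
\[
\Lambda_B\ge\sum_{1\le t\le x}\Big(\frac1t-\frac1x\Big)\ge\ln x-1\ge c\ln\frac1\epsilon ,
\]
and \eqref{floor} follows from \eqref{F1} and \eqref{F2}.

\section{Proof of Theorem~\ref{thm-fixed}}\label{app-fixed}
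In this appendix, constants depend on the recursion. Let $F(\zeta)=\mathsf c\tran(I-\zeta\mathsf M)^{-1}\mathsf b$ be the transfer function of \eqref{ss}. Under white noise, mode $j$ contributes $\mu^2\sigma^2\|F\|_2^2/K$ to the MSD. The perturbation in (b) gives $\MSD\ge\frac12\mu^2\sigma^2|F(e^{\jmath\omega})|^2$ with $\theta=\theta_2$. It is therefore enough to prove that
\begin{equation}\label{G1}
\min\big\{\|F\|_2^2,\ \|F\|_\infty\big\}\ge\frac{c}{\theta+\epsilon}
\end{equation}
at all points $(\theta,\epsilon)$ near the origin where $\mathsf M$ has spectral radius below one. If $\mathsf M(0,0)$ has spectral radius above one, there are no such points. Assume then that it does not.

Choose $r_0<1$ larger than the modulus of every eigenvalue of $\mathsf M(0,0)$ inside the open unit disk. Let $\mathsf P(\theta,\epsilon)$ be the spectral projector for the eigenvalues $p_1,\dots,p_d$ of modulus above $r_0$. It is analytic near the origin. Define
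\[
F^{\rm s}(\zeta)=\mathsf c\tran(I-\zeta\mathsf M)^{-1}\mathsf P\mathsf b .
\]
The difference $F-F^{\rm s}$ is bounded on the closed unit disk, uniformly near the origin.

At the origin, the sequence $\mathsf c\tran\mathsf M^t\mathsf P\mathsf b-1$ tends to zero. It is also a linear combination of terms $t^kp^t$ with $|p|=1$, so it vanishes identically. Hence $F^{\rm s}(0)=\mathsf c\tran\mathsf P\mathsf b\ge1/2$ near the origin. In addition, $\prod_jp_j=\det(\mathsf M\mathsf P+I-\mathsf P)$ is analytic and has modulus one at the origin. Therefore
\begin{equation}\label{G2}
1-\prod_j|p_j|^2\le C(\theta+\epsilon).
\end{equation}

At a stable point, $F^{\rm s}(\zeta)=g(\zeta)/\prod_j(1-p_j\zeta)$, where $|p_j|<1$ and $g$ is a polynomial of degree below $d$. Define
\[
\mathcal B(\zeta)=\prod_j\frac{\zeta-p_j^*}{1-p_j\zeta},\qquad \mathcal K(\zeta)=1-\mathcal B(0)^*\mathcal B(\zeta),
\]
where $*$ is complex conjugation, and let $\langle\cdot\rangle$ denote the mean over the unit circle. On that circle $|\mathcal B|=1$, and $F^{\rm s}\mathcal B^*=g(\zeta)/\prod_j(\zeta-p_j^*)$. The last expression is analytic outside the disk and vanishes at infinity, so $\langle F^{\rm s}\mathcal B^*\rangle=0$. Also, $\langle F^{\rm s}\mathcal B\rangle=F^{\rm s}(0)\mathcal B(0)$. Expanding $\mathcal K$ now gives
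\[
\langle F^{\rm s}\mathcal K^*\rangle=\langle F^{\rm s}|\mathcal K|^2\rangle=F^{\rm s}(0),\qquad\langle|\mathcal K|^2\rangle=1-\prod_j|p_j|^2 .
\]
By the Cauchy--Schwarz and H\"older inequalities and \eqref{G2},
\[
\frac14\le C(\theta+\epsilon)\|F^{\rm s}\|_2^2,\qquad\frac12\le C(\theta+\epsilon)\|F^{\rm s}\|_\infty .
\]
Since $F-F^{\rm s}$ is bounded, \eqref{G1} follows when $\theta+\epsilon$ is small enough.

\end{document}
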